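# Which regularizers are integer-compatible? A sharp window for proximal-like equilibrium seeking in mixed-integer potential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which penalty terms make the integer variables settle in the proximal-like best-response algorithm of Fabiani, Franci, Sagratella, Schmidt and Staudigl. For exact potential games with Łojasiewicz exponent $\theta$, we show that these variables settle, and that all accumulation points are equilibria, if the penalty satisfies $\|t\|^{1/\theta}\ll\rho(t)\ll\|t\|^{2-1/\theta}$ near the origin. Both ends of this window are sharp. Among the powers $\sum_l|t_l|^p$, only $p=1$ works for all polynomial games, and exactly those with $p<2$ work for all Cournot oligopoly models. Our counterexamples also show that the convergence theorems originally stated for the algorithm need additional hypotheses.

## I. Introduction

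In an exact potential game [1], one function records the gain from every unilateral deviation. This makes sequential best responses a natural way to seek equilibria, even when some variables are integer [2]. Fabiani et al. [3] proposed to charge each move a penalty $\tau^k\rho(\cdot)$, where $\rho$ is an *integer-compatible regularization function* (ICRF) [4]. The weight $\tau^k$ is driven to zero by an adaptive rule modelled on that of Facchinei, Piccialli and Sciandrone [5]. The scheme has since been applied to multi-leader-multi-follower games [6].

The class of ICRFs contains norms, concave penalties and squared norms, and the analysis in [3] treats them alike. However, the price of changing an integer decision vanishes with $\tau^k$. We therefore ask: *for which ICRFs do the integer variables eventually stop changing?*

For games with Łojasiewicz exponent $\theta$, we give a sufficient condition on the growth of $\rho$ at the origin. It is also necessary for powers and for the concave decomposable penalties suggested in [3]. For $\rho(t)=\sum_l|t_l|^p$ it reads
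$$|p-1|<1/\theta-1 .$$
When it is violated, the integer variables can switch forever, and the iterates can accumulate at a point that is not even an approximate equilibrium. With the quadratic penalty, this happens in a Cournot model with a strongly convex potential. Without a Łojasiewicz inequality, it happens for every decomposable ICRF. Thus [3, Th. 1], and [3, Th. 2] with $\epsilon=0$, do not hold as stated. Our positive result recovers the conclusion of [3, Th. 1] for polynomial exact potential games with norms or with the four concave examples listed there.

The closest earlier counterexample is due to Powell [7]. In it, unregularized coordinate descent cycles because an improvement is never available at the turn of the agent who could make it. We borrow this device, which needs at least three agents [8]. The new difficulty is that the penalty excludes cycles, and is lowered only when the iterates are nearly at rest.

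Positive results based on Łojasiewicz inequalities use quadratic penalties with weights bounded away from zero [9], or impose conditions on the sequence of parameters [10]. A weight bounded away from zero freezes the integer variables, but possibly away from every equilibrium. Further counterexamples concern smooth convex block minimization [11] and vanishing smoothing parameters [12], for which [13] gives positive results. Unregularized best responses in monotone mixed-integer games are studied in [14]. We know of no earlier work relating the shape of an ICRF to the validity of the adaptive scheme.

We fix the setting in §II, prove the condition and its sharpness in §III, and treat Cournot models in §IV. Open questions are collected in §V.

## II. Problem formulation and preliminaries

Each agent $i\in\mathcal I:=\{1,\dots,N\}$ chooses $x_i=(y_i,z_i)$ in a nonempty compact set $\mathcal X_i$ so as to minimize a cost $J_i$. Here $y_i$ collects its integer variables and $z_i$ its continuous ones. We write $x=(y,z)\in\mathcal X:=\prod_i\mathcal X_i$, and $\|\cdot\|$ is the Euclidean norm.

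All our games have an *exact potential*, i.e., a continuous function $P$ on the ambient space such that $J_i-P$ does not depend on $x_i$. We may thus replace each $J_i$ by $P$.

**Definition 1.** A point $x\in\mathcal X$ is an *$\epsilon$-mixed-integer Nash equilibrium* ($\epsilon$-MI-NE) if no agent can lower its cost by more than $\epsilon$ by deviating alone. For $\epsilon=0$ we call it an MI-NE. $\square$

### A. Potential games with a Łojasiewicz exponent

For a feasible integer vector $y$, the slice $Z(y):=\{z:(y,z)\in\mathcal X\}$ is a product of compact sets, one for each agent. Let
$$\sigma(y,z):=\operatorname{dist}\big(-\nabla_zP(y,z),\,N_{Z(y)}(z)\big),$$
where $N_{Z(y)}$ is the limiting normal cone.

**Definition 2.** Let $\theta\in[\frac12,1)$. A game belongs to $\mathcal G_\theta$ if each $P(y,\cdot)$ has a locally Lipschitz gradient and, for every $\bar P\in\mathbb R$, there are $c,\eta>0$ such that
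$$\sigma(x)\ge c\,(P(x)-\bar P)^\theta\quad\text{for all }x\in\mathcal X\text{ with }\bar P<P(x)<\bar P+\eta. \tag{1}$$
$\square$

We use two known facts, whose local versions give (1) by compactness.

- Every *polynomial game*, meaning that $P$ is a polynomial and the sets $\mathcal X_i$ are semialgebraic, belongs to $\mathcal G_\theta$ for some $\theta<1$ [15, Th. 3.1].
- If $P$ is quadratic and the slices are polyhedra, the game belongs to $\mathcal G_{1/2}$ [16, Cor. 5.2].

### B. Regularizers and the proximal-like algorithm

An ICRF [3, Def. 3] is a continuous function $\rho\ge0$ that vanishes exactly at the origin, increases strictly along rays, and whose small sublevel sets shrink to the origin. We call the ICRFs of the agents *decomposable with profile $\psi$* if
$$\rho_i(t)=\textstyle\sum_l\psi(|t_l|)\quad\text{for all }i,$$
where $\psi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous and strictly increasing, with $\psi(0)=0$. This includes $\psi(t)=t^p$ for every $p>0$.

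> **Algorithm 1** ([3]). Choose $x^0\in\mathcal X$, $\tau^0>0$ and $\omega\in(0,1)$. In round $k=0,1,\dots$, the agents $i=1,\dots,N$ pick, in this order,
> $$x_i^{k+1}\in\operatorname*{argmin}_{x_i\in\mathcal X_i}\ P(x^{k+1}_{<i},x_i,x^k_{>i})+\tau^k\rho_i(x_i-x_i^k). \tag{2}$$
> Then, with $d^k:=\max_i\rho_i(x_i^{k+1}-x_i^k)$, set
> $$\tau^{k+1}=\max\{\omega\tau^k,\min\{\tau^k,d^k\}\}. \tag{3}$$

A *run* is any infinite sequence generated in this way, with ties broken arbitrarily. The weight decreases exactly in the rounds belonging to $\mathcal K:=\{k:d^k<\tau^k\}$.

**Definition 3.** A run *settles* if $y^k$ is eventually constant and every accumulation point of $\{x^k\}$ is an MI-NE. It *chatters* if $y^k$ changes infinitely often and some accumulation point is not a $\frac12$-MI-NE. A profile is *safe* for a class of games if every run on every game in the class settles. $\square$

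The first three items below follow the arguments of [3], [5].

**Lemma 1.** Every run has the following properties.

i) $P(x^k)-P(x^{k+1})\ge\tau^kd^k$.

ii) $\tau^k\to0$, and $\mathcal K$ is infinite.

iii) Along any subsequence on which $d^k\to0$, such as $\mathcal K$, we have $x^{k+1}-x^k\to0$ and all accumulation points are MI-NE.

iv) Suppose that $d^k\le r^k$ and $r^{k+1}\ge\omega'r^k>0$ for large $k$, where $\omega'\in(\omega,1]$. Then $\tau^k\le r^k/\omega'$ for large $k$. $\square$

*Proof.* Comparing $x_i^{k+1}$ with $x_i^k$ in (2) gives i). If $\tau^k$ were bounded away from zero, i) would give $d^k\to0$. Then $\tau^{k+1}=\omega\tau^k$ for large $k$, a contradiction. This proves ii).

In iii), the steps vanish because $\mathcal X$ is compact and each $\rho_i$ is continuous and positive away from the origin. We then pass to the limit in (2), using ii). Finally, (3) gives
$$\tau^{k+1}/r^{k+1}\le\max\{(\omega/\omega')\,\tau^k/r^k,\ 1/\omega'\}$$
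for large $k$, which proves iv). $\blacksquare$

Item i) yields $\tau^kd^k\to0$, whereas the proofs in [3] use $d^k\to0$. The latter is derived there under the hypothesis $\inf_k\tau^k>0$, which ii) excludes. The issue is therefore what happens between the rounds in $\mathcal K$.

## III. A sharp window for the regularizer

We first give a condition under which every run settles. We then introduce a three-agent game and use it to show that the hypotheses are needed.

### A. Regularizers inside the window

**Theorem 1.** Consider a game in $\mathcal G_\theta$ and ICRFs such that, for all $i\in\mathcal I$,
$$\lim_{t\to0}\frac{\rho_i(t)}{\|t\|^{1/\theta}}=\infty,\qquad \lim_{t\to0}\frac{\rho_i(t)}{\|t\|^{2-1/\theta}}=0. \tag{4}$$
Then every run of Algorithm 1 satisfies $x^{k+1}-x^k\to0$ and settles. $\square$

*Proof.* Let $\bar P:=\lim_kP(x^k)$. We show that $P(x^k)-\bar P=o(\tau^k)$, so that the remaining potential cannot pay for a long move.

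Fix $\varepsilon\in(0,1)$, take $k\in\mathcal K$ large, and set $h:=\varepsilon(\tau^k)^\theta$. The positive constants $C,C_1$ below depend on neither $k$ nor $\varepsilon$. Since $d^k<\tau^k$, Lemma 1 and the first limit in (4) give
$$\|x^{k+1}-x^k\|\le h<1.$$
In particular, $y^{k+1}=y^k=:y$. Write $f:=P(y,\cdot)$ and $z:=z^{k+1}$.

Let $w\in Z(y)$ satisfy $\|w-z\|\le h$. Agent $i$ could have chosen $(y_i,w_i)$ in round $k$, by a move of length at most $2h$. By the second limit in (4), the penalty for this move is
$$(h/\varepsilon)^{1/\theta}\,o(h^{2-1/\theta})\le h^2$$
for large $k$, uniformly in $w$. Hence (2) yields
$$f(z_{<i},w_i,z^k_{>i})-f(z_{<i},z_i,z^k_{>i})\ge-h^2.$$
Both arguments lie within $2h$ of $z$, so expanding $f$ at $z$ gives $\nabla_if(z)^\top(w_i-z_i)\ge-Ch^2$. Summing over $i$ and expanding again, we obtain
$$f(w)\ge f(z)-C_1h^2\quad\text{for all }w\in Z(y)\text{ with }\|w-z\|\le h. \tag{5}$$

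We now use a perturbation argument in the manner of Ekeland [17]. Let $w^*$ minimize $f(w)+2C_1\|w-z\|^2$ over the set in (5). Comparison with $z$ gives $f(w^*)\le f(z)$ and $\|w^*-z\|^2\le h^2/2$. The ball constraint is thus inactive, and the first-order condition gives $\sigma(y,w^*)\le4C_1h$.

For large $k$ we have $f(w^*)<\bar P+\eta$. Hence $f(w^*)-\bar P\le Ch^{1/\theta}$, by (1) if the left side is positive and trivially otherwise. Since $1/\theta\le2$, (5) now implies
$$P(x^{k+1})-\bar P\le Ch^{1/\theta}=C\varepsilon^{1/\theta}\tau^k.$$

For an arbitrary large index $j$, let $k$ be the last element of $\mathcal K$ before $j$. Then $\tau^j=\tau^{k+1}\ge\omega\tau^k$ and $P(x^j)\le P(x^{k+1})$. By Lemma 1.i),
$$d^j\le\frac{P(x^j)-\bar P}{\tau^j}\le\frac{C\varepsilon^{1/\theta}}{\omega}.$$
As $\varepsilon$ is arbitrary, $d^j\to0$. Lemma 1.iii) therefore applies to the whole sequence, and vanishing steps force $y^j$ to be eventually constant. $\blacksquare$

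Every norm satisfies (4) for all $\theta\in[\frac12,1)$. So does every decomposable ICRF with $0<\psi'(0)<\infty$, including the logarithmic, inverse-power, exponential and sigmoidal examples in [3].

The first limit in (4) serves only to bound the step in the rounds of $\mathcal K$. It can be dropped if $d^k$ is replaced in (3) by the length of the step, as in the rule of [5].

### B. A three-agent game

From now on the ICRFs are decomposable. The strategies are $x_1=y_1$, $x_2=(y_2,a)$ and $x_3=(y_3,b)$, with $y_i\in\{0,1\}$ and $a,b\in[0,1]^2$. The potential is
$$P=y_2(1+2y_1-2y_3)+F_{y_1y_3}(a,b), \tag{6}$$
where $F$ is interpolated bilinearly in $(y_1,y_3)$ from
$$\begin{aligned}F_{00}&=e_1+Ke_2+u+5v,&\qquad F_{01}&=Ke_1+Ke_2+6u+4v,\\ F_{11}&=Ke_1+e_2+5u+v,& F_{10}&=Ke_1+Ke_2+4u+6v.\end{aligned}$$
Here
$$e_j:=\tfrac12(a_j-b_j)^2,\qquad u:=\kappa|a_1|^m,\qquad v:=\kappa|a_2|^m,$$
with $m:=1/(1-\theta)\ge2$, $K\ge1$ and $0<\kappa\le1/(10m^2)$. For integer $m$, the absolute values can be omitted and the game is polynomial.

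The game belongs to $\mathcal G_\theta$. Indeed, on each slice $P$ is a constant plus a convex function $F$ of $z=(a,b)$, with $F(0)=0$ and $F(z)\ge c\|z\|^m$ for some $c>0$. Convexity gives $F\le\sigma\|z\|$. Hence $\sigma\ge c^{1/m}F^\theta$, which implies (1).

The mechanism is the following. Under $F_{00}$, the second pair $(a_2,b_2)$ is stiffly coupled and decays slowly. Eventually $v\gg u$, and agent 3 switches. Agent 1 follows at once, and the two pairs exchange roles. Between these two switches agent 2 has a profitable deviation, but it is not its turn.

The next lemma uses only two properties of $u$ and $v$. First, they are functions of $a$ that are positive for positive $a$. Second, $F_{00}$ and $F_{11}$ are sums over $j$ of terms
$$K_je_j+f_j(a_j),\qquad K_j\ge1,\quad f_j'(0)=0,\quad f_j'>0\text{ on }(0,1],\quad |f_j''|\le\tfrac12. \tag{7}$$
The minimizer $R_j(b_j)$ of (7) with respect to $a_j$ solves $a_j+f_j'(a_j)/K_j=b_j$. Thus $R_j$ is increasing, and $\frac23t\le R_j(t)<t$ for $t\in(0,1]$.

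We call a starting point *admissible* if $y^0=0$ and $0<a^0_j\le b^0_j$ for all $j$.

**Lemma 2.** Consider a run on (6) from an admissible point. If it does not chatter, then $y_3^k$ is eventually constant.

Suppose that this constant is $0$. Define $R_j$ from $F_{00}$, and put
$$\ell_j^k:=b_j^k-R_j(b_j^k)=f_j'(R_j(b_j^k))/K_j.$$
Then $b^k\to0$ and, for all large $k$,
$$0<R_j(b_j^k)\le a_j^{k+1}\le a_j^k\le b_j^k,\qquad a_j^{k+1}\le b_j^{k+1}\le b_j^k, \tag{8}$$
$$b_j^{k+1}-R_j(b_j^k)\le4\sqrt{\tau^k\psi(\ell_j^k)}, \tag{9}$$
$$v-5u-(K-1)e_1\le\tau^k\psi(1)\quad\text{at }(a^{k+1},b^{k+1}). \tag{10}$$
If the constant is $1$, the same holds with $F_{11}$ in place of $F_{00}$, and with $(u,e_1)$ and $(v,e_2)$ exchanged in (10). $\square$

*Proof.* We show by induction that, for all $k$,
$$y_1^{k+1}=y_3^k,\qquad y_2^k=0,\qquad 0<a_j^k\le b_j^k .$$
For positive $a$, direct subtraction gives
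$$F_{01}-F_{11}>\max\{0,F_{00}-F_{01}\},\qquad F_{10}-F_{00}>\max\{0,F_{11}-F_{10}\}. \tag{11}$$

If $y_1^k=y_3^k$, a switch by agent 1 would raise $P$, so it stays. Otherwise, agent 3 switched in round $k-1$, say from $0$ to $1$. Comparing its choice with $(0,b^k)$ gives $F_{00}-F_{01}\ge\tau^{k-1}\psi(1)$ at $(a^k,b^k)$. By (11), agent 1 gains more than $\tau^k\psi(1)$ by following, and so it follows. The opposite switch is symmetric. Consequently, agent 2 faces $y_1=y_3$ and keeps $y_2=0$.

Given the integer choices, the continuous subproblems split into scalar ones. Each has a strictly convex cost and a penalty that increases with the length of the move. Its solutions therefore lie between the current value and the unpenalized minimizer. Thus $a_j^{k+1}$ lies between $a_j^k$ and $R_j(b_j^k)$, and $b_j^{k+1}\in[a_j^{k+1},b_j^k]$. This closes the induction.

If $y_3^k$ changes infinitely often, then $y^k=(0,0,1)$ infinitely often. At any point with this integer part, agent 2 can gain $1$ by setting $y_2=1$. The run then chatters.

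Now suppose that $y_3^k=0$ for large $k$; the other case is symmetric. By Lemma 1, the run accumulates at an MI-NE with $y=0$. There $a_j=b_j=R_j(b_j)$, so $b=0$. Since $b_j^k$ is nonincreasing, $b^k\to0$, and hence $a^k\to0$.

In particular, $a_j$ decreases in arbitrarily late rounds, and in such a round $a_j^k\ge R_j(b_j^k)$. This inequality then persists, because
$$a_j^{k+1}\ge R_j(b_j^k)\ge R_j(b_j^{k+1}).$$
This proves (8). Comparing each response with the unpenalized minimizer, strong convexity gives
$$\tfrac14\big(a_j^{k+1}-R_j(b_j^k)\big)^2\le\tau^k\psi(\ell_j^k),\qquad \tfrac12\big(b_j^{k+1}-a_j^{k+1}\big)^2\le\tau^k\psi(\ell_j^k),$$
whence (9). Finally, (10) says that agent 3 weakly prefers $(0,b^{k+1})$ to $(1,b^{k+1})$. $\blacksquare$

### C. Regularizers outside the window

**Theorem 2.** Let $\theta\in[\frac12,1)$ and $\omega\in(0,1)$. Assume that either

a) $\psi$ is concave and $\limsup_{t\downarrow0}\psi(t)/t^{2-1/\theta}>0$, or

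b) $\psi(t)=O(t^{1/\theta})$ as $t\downarrow0$.

Then $\kappa$ and $K$ can be chosen so that every run on (6), from every admissible point and with every $\tau^0>0$, chatters. $\square$

*Proof.* Put $q:=1/\theta\in(1,2]$, so that $(m-1)q=m$. Suppose that a run does not chatter. By symmetry, we may assume that it is in the first case of Lemma 2. Then
$$K_1=1,\qquad K_2=K,\qquad f_1(t)=\kappa t^m,\qquad f_2(t)=5\kappa t^m.$$
We contradict (10). The positive constants $c,C$ depend only on $\psi$, $\theta$ and $\omega$.

*Case a).* Since $\psi(t)\to0$, the hypothesis forces $q<2$. Fix $\kappa=1/(10m^2)$ and let $\Phi(t):=t^2/\psi(t)$. By concavity, $\psi(t)/t$ is nonincreasing. Thus $\Phi$ is strictly increasing and $\Phi(t)\le t/\psi(1)$ on $(0,1]$.

We first bound the second pair from below. Suppose that $a_2$ decreases by $\delta\in(0,\ell_2^k]$ in a late round $k$. By (7) and (8), the resulting gain is at most $2K\ell_2^k\delta$. It must cover the penalty $\tau^k\psi(\delta)\ge\tau^k\delta\,\psi(\ell_2^k)/\ell_2^k$. Hence $\tau^k\le2K\Phi(\ell_2^k)$, and by (8)
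$$\tau^k\le2K\,\Phi\big(f_2'(a_2^{k+1})/K\big). \tag{12}$$
This inequality persists while $a_2$ rests, and $a_2$ decreases infinitely often. So (12) holds for all large $k$.

Next we bound the first pair from above. For large $k\in\mathcal K$,
$$\psi(1)(b_1^k-b_1^{k+1})\le\psi(b_1^k-b_1^{k+1})<\tau^k.$$
Together with (9), this gives $\ell_1^k\le\tau^k/\psi(1)+4\sqrt{\tau^k\psi(\ell_1^k)}$. One of the two summands is at least $\ell_1^k/2$, and in either case
$$\Phi(\ell_1^k)\le C\tau^k. \tag{13}$$

We now select the scales at which to compare these bounds. The function $\chi(t):=\Phi(t)/t^q$ is positive and continuous on $(0,1]$, and $\liminf_{t\downarrow0}\chi(t)<\infty$. Hence there are $t_n\to0$ such that
$$\chi(t_n)\le C\chi(t)\quad\text{for all }t\in[t_n,1]. \tag{14}$$
Indeed, if $\inf\chi>0$, take any null sequence along which $\chi$ is bounded. Otherwise, let $t_n$ minimize $\chi$ on $[1/n,1]$.

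For large $n$, let $k$ be the last round with $\tau^k>2K\Phi(t_n)$. Then $k\in\mathcal K$, $k\to\infty$ with $n$, and $\tau^k\le2K\Phi(t_n)/\omega$. We obtain three estimates.

- By (12), $f_2'(a_2^{k+1})\ge Kt_n$. Hence $v(a^{k+1})\ge cK^qt_n^q$.
- By (14) with $t=1$, $\tau^k\le CKt_n^q$.
- By (13), $\Phi(\ell_1^k)\le CK\Phi(t_n)$. Hence $(\ell_1^k)^q\le CKt_n^q$, by (14) if $\ell_1^k\ge t_n$ and trivially otherwise.

By (8), at $(a^{k+1},b^{k+1})$ we have
$$u\le\kappa\big(\tfrac32R_1(b_1^k)\big)^m\le C(\ell_1^k)^q,\qquad e_1\le(\ell_1^k)^2=o(t_n^q),$$
where the last step uses $q<2$. Dividing (10) by $t_n^q$ and letting $n\to\infty$ gives $cK^q\le CK$. This is false for large $K$.

*Case b).* Let $s^k:=\max\{b_1^k,b_2^k\}$ and consider large $k$. Since $\ell_j^k\le5\kappa m(b_j^k)^{m-1}$, (8) yields
$$\psi(\ell_j^k)\le C\kappa^q(s^k)^m,\qquad d^k\le C\kappa^q(s^k)^m,\qquad s^{k+1}\ge(1-5\kappa m)s^k.$$
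Take $\kappa$ so small that $(1-5\kappa m)^m>\omega$. Then Lemma 1.iv) gives $\tau^k\le C\kappa^q(s^k)^m$. Since $q>1$, we can fix $\kappa$ so small that, for large $k$,
$$\tau^k\psi(1)\le\kappa4^{-m}(s^k)^m. \tag{15}$$
In particular, the right side of (9) is $O((s^k)^m)$.

We claim that, if $K$ is large, then $b_1^k\le b_2^k/4$ infinitely often. Otherwise, $b_1^k>b_2^k/4$ and $s^k\le4b_1^k$ for large $k$. Using $\ell_1^k\ge\kappa m(\frac23b_1^k)^{m-1}$, together with (8), (9) and $s^k\to0$, we find
$$\frac{b_1^{k+1}}{b_1^k}\le1-\gamma(s^k)^{m-2},\qquad \frac{b_2^{k+1}}{b_2^k}\ge1-\frac{5\kappa m}{K}(s^k)^{m-2}$$
for large $k$, where $\gamma>0$ depends only on $\kappa$ and $m$. If $K\ge10\kappa m/\gamma$, the ratio $b_1^k/(b_2^k)^2$ is therefore eventually nonincreasing. Since $b_2^k\to0$, this gives $b_1^k/b_2^k\to0$, a contradiction.

In the late rounds given by the claim, (8) implies $a_1^{k+1}\le s^k/4$ and $a_2^{k+1}\ge\frac23s^k$. Since $(8/3)^m>7$, at $(a^{k+1},b^{k+1})$ we have
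$$v-5u\ge2\kappa4^{-m}(s^k)^m.$$
Moreover, $e_1=O((s^k)^{2m})$ there, by (8) and (9). In view of (15), this contradicts (10). $\blacksquare$

The two theorems combine into the following characterizations.

**Corollary 1.** Let $\theta\in[\frac12,1)$.

i) The profile $t^p$ is safe for $\mathcal G_\theta$ if and only if $|p-1|<1/\theta-1$.

ii) A concave profile is safe for $\mathcal G_\theta$ if and only if $\psi(t)=o(t^{2-1/\theta})$ as $t\downarrow0$.

iii) The profile $t^p$ is safe for polynomial games if and only if $p=1$.

iv) A concave profile is safe for polynomial games if and only if $\log\psi(t)/\log t\to1$ as $t\downarrow0$. $\square$

*Proof.* In dimension $n$ we have $\psi(\|t\|/\sqrt n)\le\rho_i(t)\le n\psi(\|t\|)$, so (4) can be checked on $\psi$. A concave profile satisfies $\psi(t)\ge\psi(1)t$ on $[0,1]$, which gives the first limit in (4). Items i) and ii) now follow from Theorems 1 and 2.

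The conditions in iii) and iv) give (4) for every $\theta$. If either condition fails, Theorem 2 applies with $\theta=1-1/m$ for all large integers $m$, and then (6) is polynomial. $\blacksquare$

The counterexamples carry over to the inexact method [3, Alg. 2]. There, an agent stays if its strategy solves (2) up to a tolerance $\delta^k>0$, and otherwise picks a strategy that does. Take a chattering run in which agents stay whenever staying is optimal. Choose $\delta^k\to0$ smaller than the net gain of every agent that moves in round $k$. The same sequence is then a run of the inexact method.

### D. Smooth potentials without a Łojasiewicz inequality

No choice of profile allows (1) to be dropped.

**Theorem 3.** For every profile $\psi$, there is a three-agent game with a $C^\infty$ potential on which every run from an admissible point chatters, for all $\omega$ and $\tau^0$. $\square$

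*Proof.* In (6), delete the second pair, set $K=1$, and write $a,b$ for the remaining scalars. We redefine $u$ and $v$ as staircases with nearly flat terraces.

Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[4,\infty)$. For $n\ge1$, put $c_n:=4^{-n^2}$ and choose $\varepsilon_n>0$ with $\max\{\varepsilon_n,\psi(\varepsilon_n)\}\le c_{n+2}$. Choose $\delta_n\in(0,c_n]$ such that $\sum_{l>n}\delta_l\le\varepsilon_n$ for all $n$. Define $g$ by $g(0)=0$ and $g'(a)=\sum_n\delta_n\varphi(4^na)$, and set
$$u(a):=\kappa\Big(g(a)+\sum_{n\text{ odd}}c_n\varphi(4^na)\Big),\qquad v(a):=\kappa\Big(g(a)+\sum_{n\text{ even}}c_n\varphi(4^na)\Big).$$
The series converge uniformly with all their derivatives, and all derivatives vanish at $0$. For small $\kappa\le1/6$, both $f=u+5v$ and $f=5u+v$ satisfy (7). Moreover, $f'\le\varepsilon_n$ on $I_n:=[4^{-n},2\cdot4^{-n}]$.

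Suppose that a run does not chatter, so that Lemma 2 applies. Then $b^k\to0$, and $b^{k+1}/b^k\to1$ because $f'(t)=o(t)$. For each large $n$, there is thus a round $k_n$ with $4^nb^{k_n}\in[1.9,2]$.

As long as $4^nb^k\in[1.5,2]$, we have $[R(b^k),b^k]\subset I_n$. Hence $\ell^k\le\varepsilon_n$ and $d^k\le c_{n+2}$. Since $4^{2n}\varepsilon_n<0.4$, this holds up to and including round $k=k_n+4^n$. In that round $a^{k+1}\in I_n$ and, by (3),
$$\tau^k\le\max\{\omega^{4^n}\tau^0,\ c_{n+2}\}=o(c_{n+1}).$$
For odd $n$, we have $v\ge\kappa c_{n+1}$ and $u=O(c_{n+2})$ on $I_n$, which contradicts (10). Even $n$ gives the contradiction when $y_3^k$ is eventually $1$. $\blacksquare$

Three agents are the fewest that allow chattering. With two agents, the second can gain only $O(\tau^{k-1})$ at $x^k$, and the first only $P(x^k)-P(x^{k+1})+O(\tau^k)$. All accumulation points are then MI-NE.

## IV. The Cournot oligopoly model

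The test problems in [3] are Cournot models with costs of the form
$$J_i(x)=g_i^\top x_i+\textstyle\sum_{j\in\mathcal I}x_i^\top C_{i,j}x_j,\qquad C_{j,i}=C_{i,j}^\top,$$
where the entries may have either sign. An indivisible good is produced at level zero or at capacity, and a divisible good at any level in between. Up to constants, the potentials of these models are exactly the quadratic polynomials. Since (6) is not quadratic, this class needs its own counterexample.

**Theorem 4.** Every concave profile, and every profile $t^p$ with $p<2$, is safe for Cournot models.

Conversely, let $\psi(t)=t^p$ with $p\ge2$, and fix $\omega$ and $\tau^0$. There is a four-firm Cournot model with a strongly convex potential such that all runs with $y^0=0$ and $z^0$ in some nonempty open set chatter. $\square$

*Proof.* Cournot models belong to $\mathcal G_{1/2}$, so the first statement follows from Corollary 1.

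For the converse, let $y_1,y_2,y_4\in\{0,1\}$, $z_1\in[0,1]$, $z_2,z_3\in[0,2]$ and $z_4\in[0,U]$, where $U\ge5$. Put
$$w:=(z_1-y_1,\ z_2-1,\ z_3-1,\ z_4-Uy_4).$$
Thus firms 1 and 4 must switch their indivisible good to reverse the sign of $w_i$. For $\beta\in(0,1)$ and $\Lambda>0$, define
$$\begin{aligned}V(w)&:=\tfrac14(w_1-w_4)^2+\tfrac12(w_2^2+w_3^2+w_4^2)+\beta(w_2w_3+w_2w_4+w_3w_4),\\ P&:=\Lambda V(w)+y_2(1+2y_1-2y_4).\end{aligned}$$
The form $V$ is positive definite. Adding a large multiple of $\sum_i(y_i^2-y_i)$ makes $P$ strongly convex without changing it on $\mathcal X$.

The minimizers of $V$ in $w_1,\dots,w_4$, which we call *targets*, are
$$w_4,\qquad-\beta(w_3+w_4),\qquad-\beta(w_2+w_4),\qquad \hat w:=\tfrac13w_1-\tfrac23\beta(w_2+w_3).$$
A round in which every firm meets its target maps $\xi:=(w_3,w_4)$ to $T\xi$, where
$$T=\begin{pmatrix}\beta^2&-\beta(1-\beta)\\ \frac23\beta^2(1-\beta)&\frac13(1+4\beta^2-2\beta^3)\end{pmatrix}.$$
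The characteristic polynomial of $T$ has discriminant
$$(1-\beta)^2\big[\tfrac19(1+\beta+2\beta^2)^2-\tfrac83\beta^3\big],$$
which is negative for $\beta$ close to $1$. Also, $T\to I$ as $\beta\to1$.

Fix $\delta\in(0,\frac1{20}]$ with $(1-\delta)^2>\omega$. Then fix $\beta$ such that $T$ has nonreal eigenvalues and $\|T-I\|\le\delta/4$. By choosing first $U$ and then $\Lambda$ large, we make
$$\nu:=1/U+\sqrt{\tau^0/\Lambda}+\sqrt{U^p/\Lambda}$$
as small as needed. The constants in $O(\cdot)$ below do not depend on $U$, $\Lambda$ or the run.

Start from $y^0=0$ and an interior point $z^0$ with $0<\|w^0\|<3\|\xi^0\|$. Take $w^0$ so small that $V(w)\le V(w^0)$ implies $\|w\|\le\frac14$. This bound then holds for as long as $y_2=0$. We prove by induction that $y_2^k=0$, that $0<\|w^k\|\le3\|\xi^k\|$, and that
$$y_1^k=y_4^k\qquad\text{or}\qquad\Lambda(w_4^k)^2\ge U^2\tau^k/3. \tag{16}$$

*Firm 1.* Its cost is $\frac\Lambda4(w_1-w_4^k)^2$ plus the penalty. If $y_1^k=y_4^k$, it can meet its target without switching, at total cost at most $\tau^k(w_1^k-w_4^k)^2<\tau^k$. So it does not switch.

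If $y_1^k\ne y_4^k$, not switching costs at least $\frac\Lambda4(w_4^k)^2>2\tau^k$, by (16). Switching and meeting the target costs at most $2\tau^k$. So it switches, and
$$(w_1^{k+1}-w_4^k)^2\le8\tau^k/\Lambda\le24(w_4^k)^2/U^2 .$$
In both cases, $y_1^{k+1}=y_4^k$ and $w_1^{k+1}=w_4^k+O(\nu\|\xi^k\|)$.

*Firms 2 and 3.* Firm 2 faces $y_1=y_4$ and keeps $y_2=0$. The targets of both firms are feasible and at distance at most $1$, and $\psi(t)\le t^2$ on $[0,1]$. Comparison with the targets shows that they are met up to $O(\nu\|\xi^k\|)$. Therefore, at the turn of firm 4,
$$(w_3^{k+1},\hat w)=T\xi^k+O(\nu\|\xi^k\|),\qquad|\hat w|<\tfrac12. \tag{17}$$

*Firm 4.* It does not raise $V$, so $|w_4^{k+1}-w_4^k|\le2|\hat w-w_4^k|$. For small $\nu$, (17) gives
$$\|\xi^{k+1}-\xi^k\|\le\delta\|\xi^k\|. \tag{18}$$
Consequently,
$$0<\|w^{k+1}\|^2\le(3+O(\nu))\|\xi^k\|^2+\|\xi^{k+1}\|^2\le9\|\xi^{k+1}\|^2.$$

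If firm 4 does not switch, (16) holds for $k+1$. Suppose that it switches from $0$ to $1$; the opposite switch is symmetric. Then $z_4$ rises by at least $U/2$, so the penalty is at least $\tau^k(1+U^2/4)$. Moving to $w_4=0$ without switching has penalty at most $\tau^k$. Hence
$$\tfrac34\Lambda(w_4^{k+1}-\hat w)^2+\tfrac14U^2\tau^k\le\tfrac34\Lambda\hat w^2 .$$
Since $w_4^{k+1}\le0$, this gives $\hat w<0$ and $\Lambda\hat w^2\ge U^2\tau^k/3$. Moreover, $w_4^{k+1}\le\hat w$, because otherwise lowering it to $\hat w$ would reduce both $V$ and the penalty. This proves (16) for $k+1$ and closes the induction.

Suppose now that $y_4^k$ is eventually constant. Then so is $y_1^k$, and $d^k=O(\|\xi^k\|^2)$ for large $k$. By (18) and Lemma 1.iv), $\tau^k=O(\|\xi^k\|^2)$ for large $k$. Firm 4 can meet its target with penalty at most $\tau^k(1+U^p)$. It therefore misses the target by only $O(\nu\|\xi^k\|)$, and (17) becomes
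$$\xi^{k+1}=T\xi^k+O(\nu\|\xi^k\|).$$

Choose a real-linear coordinate $\zeta\in\mathbb C$ on the $\xi$-plane in which $T$ is multiplication by an eigenvalue with positive imaginary part. After multiplying $\zeta$ by a constant, we have $w_4=\operatorname{Re}\zeta$. For small $\nu$, the argument of $\zeta^k$ advances in each late round by an angle in a fixed compact subinterval of $(0,\pi)$. So $w_4^k$ takes both strict signs infinitely often, which is impossible for constant $y_4^k$.

Thus $y_4^k$ changes infinitely often, and $(y_1^k,y_2^k,y_4^k)=(0,0,1)$ infinitely often. Firm 2 can gain $1$ at every point with this integer part, so the run chatters. $\blacksquare$

## V. Conclusion

The growth of an ICRF at the origin decides whether the adaptive proximal-like algorithm is guaranteed to settle. For powers and concave profiles, the window (4) is the exact condition. It supports the use of penalties with a finite, nonzero slope at the origin, which are safe for all polynomial exact potential games. The quadratic penalty combined with the rule (3) already fails on Cournot models. With an arbitrary ICRF, one can still approach the equilibrium set by reporting only the rounds in which the weight decreases.

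Our positive result relies on an exact potential, and we have not determined the corresponding condition for generalized ordinal potential games. A characterization for nonconcave profiles that oscillate between different orders at the origin also remains open.
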